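# Minimax Learning and Earning with One-Point Feedback under Nonstationarity: The Price of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $d$ products for $T$ periods and sees one noisy revenue figure per period. The expected revenue is an unknown concave function that may change in every period, while the optimal price travels a total distance of at most $V_T$. We determine the minimax dynamic regret of this problem jointly in $d$, $T$ and $V_T$, up to logarithmic factors. For $V_T\ge1$ and long horizons, it is $d\,V_T^{2/5}T^{3/5}$ for smooth revenues, $d^{5/6}V_T^{1/3}T^{2/3}$ for Lipschitz revenues, and $d^{4/5}\min\{\kappa,d\}^{1/5}V_T^{2/5}T^{3/5}$ for smooth revenues with a large condition number $\kappa$. We also find the rates at all shorter horizons. A polynomial-time policy attains them without knowing $V_T$. When $V_T$ is known, the same rates are minimax against arbitrary benchmark price paths. The upper and lower bounds have a common cause: the optimal price can be $\sqrt d$ times farther from the posted prices than the radius within which the seller can afford to experiment, without being detected.

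## 1. Introduction

A retailer with a large assortment has to learn how revenue responds to many prices at once. Each period yields a single observation, and preferences and competitors keep moving. Three quantities govern the revenue that is lost: the horizon $T$, the number of products $d$, and the total movement $V_T$ of the optimal price. A guarantee with an unspecified polynomial in $d$ cannot tell the retailer how many products can be priced jointly, or when a method more elaborate than gradient ascent is needed.

Yang, Xu, Hu and Hu (2026) study this problem for smooth concave revenues. With spherical smoothing they obtain regret $\mathrm{poly}(d)T^{3/4}V_T^{1/4}$ for known $V_T$ and $\mathrm{poly}(d)T^{7/9}V_T^{1/3}$ for unknown $V_T$. They ask for a sharper dependence on the dimension and for minimax lower bounds. We answer both questions by finding the minimax regret in all three parameters. The table gives the result for $V_T\ge1$ and $T\ge2d^5V_T$, omitting logarithms. Equation (2) covers all values.

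| Concave revenues | Liu et al. (2025), known $V_T$ | Minimax rate (this paper) |
|---|---|---|
| Lipschitz | $d^{5/3}V_T^{1/3}T^{2/3}$ | $d^{5/6}V_T^{1/3}T^{2/3}$ |
| Smooth | $d^{5/3}V_T^{1/3}T^{2/3}$ | $d\,V_T^{2/5}T^{3/5}$ |
| Smooth, condition number $\kappa\le d$ | $d^{2/3}V_T^{1/3}T^{2/3}$ for fixed $\kappa$ | $d^{4/5}\kappa^{1/5}V_T^{2/5}T^{3/5}$ |

The usual way to bound dynamic regret is to approximate the optimal path by a constant on each batch and apply a static guarantee. Even with the best static guarantee, $d^{3/2}\sqrt T$, this calculation gives the factors $d$ and $d^{6/5}$ in the first two rows. Both are too large.

The reason is as follows. Suppose the seller can afford price perturbations of length $\delta$. The batch calculation ends a batch once the optimum has moved by $\delta$. We show that a suitable learner tolerates a movement of $\sqrt d\,\delta$ at no extra cost. We also show that the environment can conceal an optimum at about this distance for a whole batch. Matching these two facts gives the rates.

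**Organization**: Section 2 discusses earlier work and Section 3 states the model. Section 4 gives the lower bound. Sections 5 and 6 give the upper bounds for known and unknown $V_T$. Section 7 concludes. The proofs are in the E-Companion.

**Notation**: $\mathbb B$ is the Euclidean unit ball, $\mathbf I$ is the identity matrix, and $\|x\|_A^2=x^\top Ax$. We set $\ell=C_0\log(2dT)$ for a sufficiently large universal constant $C_0$. The letters $c,C$ denote positive universal constants that do not depend on $C_0$. The symbol $\asymp$ means equality up to such constants.

## 2. Related Literature

The first relevant stream is nonstationary optimization. Besbes et al. (2015) and Keskin and Zeevi (2017) bound the variation of the objective or of its parameters, and Wang (2025) adapts to an unknown budget of this kind. Path variation (Zinkevich, 2003) instead lets the objective change freely. For one-point feedback, Zhao et al. (2021) obtain regret of order $T^{3/4}(1+V_T)^{1/2}$ without knowing $V_T$. The closest work is Liu et al. (2025). They prove the upper bounds in the table, the first two by an algorithm that is not polynomial-time, and a lower bound $d^{4/5}V_T^{2/5}T^{3/5}$ for strongly convex losses.

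The second stream concerns the dimension in static bandit convex optimization. One-point gradient methods go back to Flaxman et al. (2005) and, for smooth objectives, Saha and Tewari (2011). Bakhtiari et al. (2026) prove the upper bound $d^{3/2}\sqrt T$, up to logarithms, and Rajaraman and Han (2026) prove the lower bound $d^{4/3}\sqrt T$.

Our base learner is a Gaussian Newton method in the line of Lattimore and György (2023), Fokkema et al. (2024) and Bakhtiari et al. (2026). It uses the derivative estimates of the last paper, and our Lemma 1(b) is a variant of an inequality from this literature. We add a floor on the covariance and an analysis under drift. Our lower bound borrows the masking of one convex function by another from Rajaraman and Han (2026). Its narrow region of good prices is related to the examples of Bakhtiari et al. (2025).

Two further sets of tools are used. Section 5 follows the Bayesian approach of Russo and Van Roy (2016) and Bubeck et al. (2015). Dong and Van Roy (2018) measure information about a coarsened optimum, and Min and Russo (2023) treat moving optima. Our proof also uses ideas from the Wasserstein continuity of entropy (Polyanskiy and Wu, 2016), outlier removal (Dunagan and Vempala, 2004) and data fission (Leiner et al., 2025). The restart rule of Section 6 builds on randomized multiscale testing (Wei and Luo, 2021; Suk and Kpotufe, 2022) and on the separation of main and challenge rounds in Zhang (2026).

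## 3. Problem Formulation

Statements about dimension require a normalization. We measure prices as deviations from a reference vector. The feasible set is $\mathcal K=2\mathbb B$, and benchmark prices lie in $\Theta=\mathbb B$. In period $t$ the seller posts $\tilde x_t\in\mathcal K$ and observes $\phi_t=r_t(\tilde x_t)+\xi_t$. The functions $r_1,\dots,r_T$ are fixed in advance.

**Assumption 1 (Revenue Function).** Each $r_t:\mathcal K\to[-1,1]$ is concave. One of the following holds for all $t$, and the seller knows $s$ and $\kappa$.

- $s=1$: $r_t$ is 1-Lipschitz. In this case we put $\kappa=\infty$.
- $s=2$: $\nabla r_t$ is 1-Lipschitz and $r_t$ is $(1/\kappa)$-strongly concave, where $\kappa\in[1,\infty]$.

The class of Yang et al. (2026) corresponds to $s=2$ and $\kappa=\infty$.

**Assumption 2 (Noise).** Given the past and $\tilde x_t$, the law of $\xi_t$ depends only on $(t,\tilde x_t)$. It satisfies $\mathsf E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all real $\lambda$.

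A path $u_1,\dots,u_T\in\Theta$ is *admissible* if $\sum_{t\ge2}\|u_t-u_{t-1}\|\le V_T$. The regret against it is
$$\mathrm{Reg}(u)=\mathsf E\sum_{t=1}^T\big(r_t(u_t)-r_t(\tilde x_t)\big).$$
If every $u_t$ maximizes $r_t$ over $\mathcal K$, this is the *dynamic regret*. Without that restriction it is the *universal dynamic regret*.

For an experimentation radius $\delta\in(0,1]$, define
$$k(\delta)=\min\{d,\kappa,\delta^{-2}\},\qquad \rho(\delta)=\delta\sqrt{k(\delta)},\qquad \tau(\delta)=d^2k(\delta)\delta^{-2s}.\tag{1}$$
A batch of $\tau(\delta)$ periods will cost about $\delta^s$ per period and absorb a movement of $\rho(\delta)$. The budget therefore sustains
$$N(\delta)=\tau(\delta)\big(1+V_T/\rho(\delta)\big)$$
such periods. The function $N$ is continuous and strictly decreasing. Let $\delta_*$ be the largest $\delta\le1$ with $N(\delta)\ge T$. With $\bar\kappa=\min\{\kappa,d\}$,
$$N(\delta)=\min\Big\{d^2(1+V_T)\delta^{-2s-2},\ \ d^2\bar\kappa\,\delta^{-2s}+d^2\sqrt{\bar\kappa}\,V_T\,\delta^{-2s-1}\Big\}.$$
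Solving for $\delta_*$ gives $T\delta_*^s\asymp\Psi$, where
$$\Psi=\min\left\{T,\ \ T\Big(\frac{d^2(1+V_T)}T\Big)^{\frac s{2s+2}},\ \ d\sqrt{\bar\kappa T}+T\Big(\frac{d^2\sqrt{\bar\kappa}\,V_T}T\Big)^{\frac s{2s+1}}\right\}.\tag{2}$$

## 4. Lower Bound: Concealing the Optimal Price

**Theorem 1.** *There is a universal constant $\kappa_0$ such that the following holds for all $d,T\ge1$, all $V_T\ge0$, and each class in Assumption 1 with $\kappa\ge\kappa_0$. Under standard Gaussian noise, every policy has dynamic regret at least $c\,\ell^{-3}\Psi$ on some revenue sequence whose maximizers are unique and form an admissible path.*

In the construction, the seller appears to be chasing a small ball of good prices. The center of the ball performs a random walk with about $k(\delta)$ steps of length about $\delta$. The true set of good prices is the convex hull of the ball and the *endpoint* of the walk, and that endpoint is optimal throughout.

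In high dimension, the added part of the hull is almost never visible from the seller's queries. The seller therefore pays for each of the $k$ steps. The environment pays only for moving the optimum by $\sqrt k\,\delta$ between walks. The proof is in Section EC.2.

## 5. Known $V_T$: Arbitrary Benchmark Paths

**Theorem 2.** *Under Assumptions 1 and 2, for every $V_T$ there is a policy with $\mathrm{Reg}(u)\le C\ell^9\Psi$ for all revenue sequences and all admissible paths $u$.*

The proof, in Section EC.3, uses minimax duality and does not give an efficient policy. It tracks the seller's uncertainty about $u_t$ blurred by Gaussian noise of length $\rho$. A movement of length $v$ adds only about $dv/\rho$ to the entropy of the blurred benchmark. Nevertheless, any regret above order $\delta^s$ reveals information about it, even when $\rho=\sqrt d\,\delta$.

**Corollary 1.** *For $\kappa\ge\kappa_0$, the minimax dynamic regret and the minimax universal dynamic regret both equal $\Psi$ up to powers of $\ell$. For smooth concave revenues the rate is*
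$$\min\big\{T,\ \ d^{2/3}(1+V_T)^{1/3}T^{2/3},\ \ d^{3/2}\sqrt T+d\,V_T^{2/5}T^{3/5}\big\}.$$
*For Lipschitz concave revenues it is*
$$\min\big\{T,\ \ d^{1/2}(1+V_T)^{1/4}T^{3/4},\ \ d^{3/2}\sqrt T+d^{5/6}V_T^{1/3}T^{2/3}\big\}.$$

For Lipschitz revenues, the margin between $\Theta$ and $\mathcal K$ is unnecessary: all three theorems also hold with $\mathcal K=\Theta=\mathbb B$ (Section EC.1). Corollary 1 therefore settles, on the ball, the Lipschitz path-length problem of Zhao et al. (2021) and Liu et al. (2025).

## 6. Unknown $V_T$: An Efficient Policy

### 6.1 A Base Learner That Tolerates Drift

For real $n\ge d^2$, let $\delta_n$ solve $\tau(\delta_n)=n$. For $1\le n<d^2$, let $\delta_n=1$. Put $R(n)=n\delta_n^s$ and $\rho_n=\rho(\delta_n)$. Then $R(n)^2/n=\min\{n,d^2k(\delta_n)\}$. Consequently,
$$R(n)/n\text{ and }\rho_n\text{ are nonincreasing},\qquad R(n)^2/n\text{ is nondecreasing and at least }1.\tag{3}$$

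**Algorithm 1 (Gaussian Mirror Ascent with a Covariance Floor).** The input is a horizon $n\le T$. If $n<d^2$, always post $0$. Otherwise set $\delta=\delta_n$, $\sigma^2=\delta^2/(d\ell^2)$ and $\mu_1=0$, and select a mode.

- *Isotropic mode*, if $k(\delta)<d$: set $P_t=\sigma^{-2}\mathbf I$ and $A_t=(R(n)+t/\kappa)\mathbf I$ for all $t$.
- *Newton mode*, if $k(\delta)=d$: set $P_1=d\ell^2\mathbf I$, $\eta=\ell^3\sqrt{d/n}$ and $\beta=\ell^{-4}(dn)^{-1/2}$, and use $A_t=P_t/\eta$.

In step $t$:

1. Draw $Z_t\sim\mathcal N(0,\mathbf I)$ and let $X_t=\mu_t+P_t^{-1/2}Z_t$. Post $X_t$ if it lies in $\mathcal K$, and $\mu_t$ otherwise.
2. Set $Y_t=-\phi_t$ if $X_t\in\mathcal K$, $\|Z_t\|^2\le d\ell$ and $|\phi_t|\le\ell$. Otherwise set $Y_t=0$.
3. In Newton mode, let $E_t=\beta Y_t(Z_tZ_t^\top-\mathbf I)$ and $\tilde P_t=P_t^{1/2}(\mathbf I+E_t)P_t^{1/2}$. Obtain $P_{t+1}$ by capping the eigenvalues of $\tilde P_t$ at $\sigma^{-2}$.
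4. Let $\mu_{t+1}$ minimize $Y_tZ_t^\top P_t^{1/2}x+\frac12\|x-\mu_t\|^2_{A_{t+1}}$ over $x\in\Theta$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, except that $r_t$ and a maximizer $u_t\in\Theta$ may be chosen adaptively before $Z_t$ is drawn. Let $\gamma_t$ be the conditional expected regret of step $t$. With probability at least $1-(2dT)^{-10}$, for every $m\le n$,*
$$\sum_{t=2}^m\|u_t-u_{t-1}\|\le\rho_n\quad\Longrightarrow\quad\sum_{t=1}^m\gamma_t\le\ell^9R(n).$$

The cap in step 3 keeps a minimum amount of experimentation in every direction. It limits the damage that a movement of the optimum can do.

### 6.2 Restarting by Random Challenges

The seller runs a main copy of Algorithm 1 and occasionally launches short-lived challengers. It restarts after too many of them have beaten the main copy.

Let $L=\lfloor\log_2T\rfloor+2$ and $\theta(n)=\ell^{11}R(n)$. Within an episode, a *block of level $j$* is a set of periods $\{(i-1)2^j+1,\dots,i2^j\}$, counted from the start of the episode. We write $\theta_J=\theta(|J|)$ for a block $J$.

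**Algorithm 2 (Restarting with Challengers).** Run episodes of nominal lengths $n=1,2,4,\dots$, and return to $n=1$ after every alarm. An episode proceeds as follows.

1. Start a main copy of Algorithm 1 with horizon $n$. Select each block $J\subseteq\{1,\dots,n\}$ independently with probability $\theta_J/\theta(n)$.
2. At the start of a selected block $J$, activate a *challenger*. This is a fresh copy of Algorithm 1 with horizon $|J|$ and score $0$.
3. In each period, draw a label uniformly from $\{*,0,\dots,L-2\}$. On label $*$, the main copy takes a step. On label $j$, the active challenger of level $j$ takes a step. If there is none, post a fresh draw from the main copy's price distribution and update no copy.
4. On label $*$, subtract $L\phi_t$ from every active score. When a challenger takes a step, add $L\phi_t$ to its score.
5. Retire a challenger when its block ends or its absolute score reaches $2\theta_J$. It *wins* if its score reaches $+2\theta_J$.
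6. Once there are at least $3\ell$ wins, raise an alarm and end the episode.

Each period requires at most one eigendecomposition and one convex quadratic minimization over a ball.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 has dynamic regret at most $C\ell^{13}\Psi$ whenever some admissible path consists of maximizers. This holds simultaneously for all $V_T$.*

The proofs for this section are in Section EC.4. For $\kappa=\infty$, the two modes meet when $T/(1+V_T)$ is of order $d^{3+s}$. Below this threshold, isotropic price experiments already attain the minimax rate, so learning the curvature of revenue brings no worst-case benefit beyond logarithms. Above it, the Newton mode attains the faster rate in (2).

## 7. Conclusion

We have determined how the unavoidable revenue loss depends on the horizon, the assortment size, the movement of the optimal price and the conditioning of revenue. For the benchmark of optimal prices, neither computational efficiency nor ignorance of the budget costs more than logarithmic factors.

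We have not optimized those factors, and the algorithms are not tuned for practical use. The bounds are stated for Euclidean balls, and the lower bound requires $\kappa$ to exceed a constant. Two natural next steps are an efficient policy attaining Theorem 2 and a similar characterization under inventory constraints.

---

# E-Companion

## EC.1 Preliminaries

A quantity is *negligible* if its absolute value is at most $(2dT)^Ce^{-c\ell}$. We denote such quantities by $\iota$. A large $C_0$ makes them smaller than any fixed negative power of $2dT$. Every radius used below satisfies $\delta^{-2s}\le T$, so polynomial factors in $1/\delta$ preserve negligibility.

For $Z\sim\mathcal N(0,\mathbf I)$ and $\Sigma\succeq0$, the inequalities of Jensen and Markov give
$$\mathsf P(Z^\top\Sigma Z>\ell\operatorname{tr}\Sigma)\le\sqrt2\,e^{-\ell/4}.\tag{4}$$

Every $r_t$ is 3-Lipschitz. For $s=2$, this holds because concavity and boundedness give $\|\nabla r_t(0)\|\le1$. In the upper bounds we work with the losses
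$$f_t(x)=\min_{y\in\mathcal K}\{-r_t(y)+3\|x-y\|\}.$$
They are convex and 3-Lipschitz on $\mathbb R^d$ and equal $-r_t$ on $\mathcal K$. A maximizer of $r_t$ that lies in $\Theta$ is a global minimizer of $f_t$. We write $\nabla f$ for a measurable choice of subgradient.

**Lemma 1.** *Let $f$ be such a loss and let $\mu,u\in\Theta$. Suppose $\Sigma\succeq\sigma^2\mathbf I$ with $\sigma>0$, and $\operatorname{tr}\Sigma\le4\ell^{-2}$. Put $X=\mu+\Sigma^{1/2}Z$ and*
$$g=\mathsf E[f(X)Z],\quad H=\mathsf E[f(X)(ZZ^\top-\mathbf I)],\quad w=\Sigma^{-1/2}(u-\mu),\quad\Delta=\mathsf Ef(X)-f(u).$$
*Then $H\succeq0$, and:*

(a) $\Delta+g^\top w+\|u-\mu\|^2/(2\kappa)\le\operatorname{tr}H+\iota$.

(b) $\Delta+g^\top w+\lambda w^\top Hw\le2\operatorname{tr}H+\iota$ *whenever $\lambda\ge0$ and $\lambda\ell\|w\|\le1$.*

(c) $\sigma^2\operatorname{tr}(\Sigma^{-1}H)\le2(d\sigma^2)^{s/2}+\iota$.

*Proof.* The matrix $H$ is the Hessian at $0$ of the convex function $y\mapsto\mathsf Ef(X+\Sigma^{1/2}y)$, so $H\succeq0$. Gaussian integration by parts gives $g=\mathsf E[\Sigma^{1/2}\nabla f(X)]$ and $H=\mathsf E[\Sigma^{1/2}\nabla f(X)Z^\top]$. Define
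$$B_y=f(y)-f(X)-\nabla f(X)^\top(y-X)\ge0.$$
Then
$$\mathsf EB_u=\operatorname{tr}H-\Delta-g^\top w,\qquad \mathsf EB_\mu\le\operatorname{tr}H.$$
By (4), $X$ is interior to $\mathcal K$ except with negligible probability. There $B_u\ge\|X-u\|^2/(2\kappa)$. This proves (a).

For (b), assume $w\neq0$ and let $e=w/\|w\|$. We have $(u-\mu)^\top\nabla f(X)=B_\mu-B_u+f(u)-f(\mu)$. Multiplying by $Z^\top e$ and taking expectations gives
$$\frac{w^\top Hw}{\|w\|}=\mathsf E[(B_\mu-B_u)Z^\top e]\le\ell\,\mathsf E[B_\mu+B_u]+\iota.$$
The error comes from the event $|Z^\top e|>\ell$. Substituting the two expectations proves (b).

For (c), write $X=X'+\sigma Z'$, with independent $X'\sim\mathcal N(\mu,\Sigma-\sigma^2\mathbf I)$ and $Z'\sim\mathcal N(0,\mathbf I)$. Since $\mathsf E[\sigma Z'\mid X]=\sigma^2\Sigma^{-1}(X-\mu)$,
$$\sigma^2\operatorname{tr}(\Sigma^{-1}H)=\mathsf E\big[\sigma Z'^\top(\nabla f(X)-\nabla f(X'))\big].$$
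The integrand is at most $2\|\sigma Z'\|^s$ when both points are interior to $\mathcal K$. The remaining contribution is negligible. ∎

**Removing the margin when $s=1$.** We use the extension of Fokkema et al. (2024). Let $f:\mathbb B\to[-1,1]$ be convex and 1-Lipschitz. Put $\pi(x)=\max\{1,\|x\|\}$ and
$$f^e(x)=\pi(x)f(x/\pi(x))+2(\pi(x)-1).$$
On $\{\lambda\ge\pi(x)\}$, the function $\lambda f(x/\lambda)+2(\lambda-1)$ is jointly convex and nondecreasing in $\lambda$. Hence $f^e$ is convex. It is 5-Lipschitz, is bounded by $4$ in absolute value on $2\mathbb B$, equals $f$ on $\mathbb B$, and satisfies $f^e(x)\ge f(x/\pi(x))$.

Posting $x/\pi(x)$ simulates a query to $f^e/5$ at $x$. The upper bounds therefore transfer to $\mathcal K=\mathbb B$ with a factor $5$. The lower bound transfers because restricting the seller's prices cannot help.

## EC.2 Technical Supplements for Section 4

*Proof of Theorem 1.* Let $c_1$ be a sufficiently small universal constant and set $\kappa_0=2/c_1$. In this proof we evaluate (1) and $\delta=\delta_*$ with $\kappa/\kappa_0$ in place of $\kappa$. This changes $\Psi$ by at most a constant factor. Write $k,\rho,\tau$ for the resulting values, and put
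$$a=\delta/128,\qquad\epsilon=c_1\delta^s,\qquad m=c_1/(2k).$$
Then $1/\kappa\le m\le\epsilon/(2\rho^2)$. We specify losses on $\mathcal K$. The revenues are their negatives.

**Step 1: the functions.** Let $h(p)$ equal $0$ for $p\le0$, $p^2/2$ on $[0,1]$, and $p-1/2$ for $p\ge1$. For $\|z\|,\|u\|\le\rho/2$, let $\mathcal C$ be the convex hull of $z+a\mathbb B$ and $u$. Define
$$y(x)=\frac{\operatorname{dist}(x,\mathcal C)}a,\qquad\psi(x)=y(x)-1+\frac m\epsilon u^\top x,$$
$$f_{z,u}(x)=\frac m2\|x\|^2-mu^\top x+\epsilon h(\psi(x)).$$
Since $\|x\|\le\rho+ay(x)$, we have $|(m/\epsilon)u^\top x|\le(1+y(x))/4$. Therefore
$$\tfrac34y-\tfrac54\le\psi\le\tfrac54y-\tfrac34.\tag{5}$$
The function $f_{z,u}$ is $m$-strongly convex. Because $\psi(u)<0$,
$$f_{z,u}(x)-f_{z,u}(u)=\frac m2\|x-u\|^2+\epsilon h(\psi(x)),$$
so $u$ is its unique minimizer.

The function $\psi$ is $(2/a)$-Lipschitz. Hence $f_{z,u}$ is $(3m+2\epsilon/a)$-Lipschitz on $\mathcal K$. On $\{y>1/2\}$, the gradient of $\psi$ is $(2/a^2)$-Lipschitz, because $x\mapsto x-\mathrm{proj}_{\mathcal C}(x)$ is nonexpansive. On $\{y<3/5\}$, the function $h\circ\psi$ vanishes by (5). Thus $\nabla f_{z,u}$ is $(m+6\epsilon/a^2)$-Lipschitz. Also $|f_{z,u}(u)|\le m$. For small $c_1$, Assumption 1 follows in both cases.

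Call $x$ *blind* for $(z,u)$ if
$$\|x-z\|\ge4a\quad\text{and}\quad e^\top(u-z)\le a,\qquad\text{where }e=\frac{x-z}{\|x-z\|}.$$
For such $x$, the set $\mathcal C$ lies in $\{x':e^\top(x'-z)\le a\}$ and contains $z+ae$. Hence $y(x)=\|x-z\|/a-1\ge3$, and $\psi(x)\ge1$. A blind query therefore has regret at least $\epsilon/2$, and its loss equals
$$\bar f_z(x)=\frac m2\|x\|^2+\epsilon\Big(\frac{\max\{\|x-z\|,4a\}}a-\frac52\Big).$$
This expression does not involve $u$.

**Step 2: one season when $d\ge512\ell$.** A season has $K=\lfloor\min\{k,d/(512\ell)\}\rfloor$ phases of $n_0=\lfloor d^2\delta^{-2s}/\ell\rfloor$ periods each. Its length is at least $c\tau/\ell^2$. It is cut short if the horizon ends.

Draw $\omega_1,\dots,\omega_K$ independently and uniformly from $\{\pm1\}^d$. Set
$$b=16a/\sqrt d,\qquad z_j=b(\omega_1+\dots+\omega_j),\qquad u=z_K.$$
We have $\mathsf E\|z_K\|^2\le\rho^2/64$. By Doob's inequality, all $\|z_j\|$ are at most $\rho/2$ with probability at least $15/16$. On that event, phase $j$ uses $f_{z_j,u}$. Otherwise the whole season uses $f_{0,0}$.

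Consider a *reference run* with the same earlier history, seller randomness, noise and walk, in which phase $j$ always uses $\bar f_{z_j}$. Suppose the walk stays within radius $\rho/2$ and every reference query is blind. Then the two runs coincide, by induction over periods. It remains to check blindness in the reference run.

A query in phase $j$, together with $z_j$, is independent of $u-z_j$. By Hoeffding's inequality, the second blindness condition fails with probability at most $\exp(-a^2/(2Kb^2))\le e^{-\ell}$.

For the first condition, fix the seller's randomness and everything before phase $j$. Write $\omega=\omega_j$ and $z=z_j$. Let $\omega^i$ and $z^i$ be their values after flipping coordinate $i$ of $\omega$. For every $x$,
$$|\bar f_z(x)-\bar f_{z^i}(x)|\le\frac\epsilon a\cdot\frac{4b|(x-z)_i|+4b^2}{\max\{\|x-z\|,4a\}}.$$
The squares of these differences sum over $i$ to at most $C\epsilon^2/d$. Let $v_i$ be the sum of the $i$-th squared difference over the queries of the phase. For small $c_1$,
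$$\sum_iv_i\le Cn_0\epsilon^2/d\le d/(32\ell).$$
So at least $3d/4$ coordinates have $v_i\le1/(8\ell)$.

Let $O$ be the observations of the phase, with density $p(O\mid\omega)$. Under $\omega$,
$$\log\frac{p(O\mid\omega^i)}{p(O\mid\omega)}=M_i-\frac{v_i}2,$$
where $M_i$ is a martingale with conditionally Gaussian increments and total conditional variance $v_i$. The exponential martingale gives $\mathsf P(M_i\le-1/2,\ v_i\le1/(8\ell))\le e^{-\ell}$. Hence there is an event $\mathcal G$ of probability at least $1-de^{-\ell}$ on which at least $3d/4$ coordinates satisfy $p(O\mid\omega^i)\ge p(O\mid\omega)/2$.

Fix a period of the phase. Its query $x$ is a function of $O$. Let $D$ be the Hamming distance between $\omega$ and $\operatorname{sign}(x-z_{j-1})$, where $z_0=0$ and $\operatorname{sign}(0)=1$. If $\|x-z\|<4a$, then $D<d/16$.

Let $q$ be an integer with $1\le q+1\le d/8$. On $\mathcal G\cap\{D=q\}$, at least $5d/8$ flips increase $D$ and retain half of the likelihood. For fixed $O$, each sign vector with $D=q+1$ arises from at most $q+1$ such flips. Summing over $\omega$ and integrating over $O$ gives
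$$\tfrac{5d}{16}\,\mathsf P(D=q,\mathcal G)\le(q+1)\,\mathsf P(D=q+1).$$
It follows that $\mathsf P(D\le q)\le\frac12\mathsf P(D\le q+1)+de^{-\ell}$ in this range. Iterating from $q=\lfloor d/16\rfloor$,
$$\mathsf P(\|x-z\|<4a)\le2^{-\lfloor d/16\rfloor}+2de^{-\ell}\le3de^{-\ell}.$$

By a union bound, with probability at least $1/2$ the runs coincide and all queries are blind. Each period of the season thus has expected regret at least $\epsilon/4$.

**Step 3: one season when $d<512\ell$.** The season has $\lceil\delta^{-2s}\rceil\ge c\tau/\ell^3$ periods. It uses $f_\pm=f_{z,z}$ with $z=\pm5ae_1$, where $e_1$ is a coordinate vector and the sign is uniform. Write
$$f_\pm(x)=\frac m2\|x\|^2+\epsilon(y_\pm-1)+\epsilon\big(h(\psi_\pm)-\psi_\pm\big).$$
We have $|y_+-y_-|\le10$, and $h(\psi)-\psi\in[-1/2,5/4]$ by (5). Hence $|f_+-f_-|\le12\epsilon$.

The laws of the season under the two signs have relative entropy at most $Cc_1^2$, and hence total variation distance at most $1/2$. Every price is blind for at least one sign. Each period therefore has expected regret at least $\epsilon/8$.

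**Step 4: concatenation.** Use $1+\lfloor V_T/\rho\rfloor$ independent seasons. If time remains, keep the last function. The minimizer is constant within each season and moves by at most $\rho$ between seasons, so its path is admissible.

The seasons cover at least $\min\{T,cN(\delta)/\ell^3\}\ge cT/\ell^3$ periods. Regret is nonnegative in the other periods. The regret averaged over the construction is thus at least $cT\delta^s/\ell^3$, and some realization attains this bound. ∎

## EC.3 Technical Supplements for Section 5

*Proof of Theorem 2.* If $\delta_*=1$, the bound is trivial. Otherwise let $\delta=\delta_*$, so that $N(\delta)=T$. Write $k=k(\delta)$ and $\rho=\rho(\delta)$.

**Step 1: reduction to a prior.** Truncate $-\phi_t$ to $[-\ell,\ell]$ and round it randomly, without bias, to $Y_t\in\{\pm\ell\}$. The mean of $Y_t$ is $f_t(\tilde x_t)+\iota$. By coupling, it suffices to treat binary feedback with mean exactly $f_t(\tilde x_t)$.

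Restrict prices to a finite $T^{-3}$-net of $\mathcal K$. There are then finitely many deterministic policies. By the minimax theorem, the minimax regret equals the supremum of the optimal Bayesian regret over finitely supported priors on $(f_t,u_t)_{t\le T}$ with admissible paths. Rounding the prices of an arbitrary randomized policy to the net changes the law of its feedback by $O(T^{-2})$ in total variation, and its regret by $O(1)$. It therefore suffices to construct a randomized policy for each such prior.

**Step 2: the information budget.** Let $\zeta',\zeta''$ be independent standard Gaussian vectors, independent of the interaction. Define two blurred copies of the benchmark:
$$u_t'=u_t+\frac\rho{\sqrt d}\zeta',\qquad u_t''=u_t+\frac\rho{\sqrt d}\zeta''.$$
Let $\mathcal F_t$ be the seller's history before period $t$. Let $\mathcal I_t$ be the mutual information, under the posterior given $\mathcal F_t$, between $(u_t',u_t'')$ and the seller's draws and feedback in period $t$. We claim that
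$$\sum_t\mathsf E\,\mathcal I_t\le2d\ell(1+V_T/\rho).\tag{6}$$

The average of the copies is $\bar u_t=u_t+\varsigma\zeta$, where $\varsigma=\rho/\sqrt{2d}$ and $\zeta$ is standard Gaussian. Their difference is independent of $\zeta$ and of the interaction. With $\mathsf h$ denoting differential entropy,
$$\mathsf E\,\mathcal I_t=\mathsf h(\bar u_t\mid\mathcal F_t)-\mathsf h(\bar u_t\mid\mathcal F_{t+1}).$$
The sum over $t$ equals
$$\mathsf h(\bar u_1)-\mathsf h(\bar u_T\mid\mathcal F_{T+1})+\sum_{t<T}\big[\mathsf h(\bar u_{t+1}\mid\mathcal F_{t+1})-\mathsf h(\bar u_t\mid\mathcal F_{t+1})\big].$$
The first difference is at most $\frac d2\log(1+2/\rho^2)\le d\ell$.

For a bracket, condition on $\mathcal F_{t+1}$. Let $v=u_{t+1}-u_t$ and $y_\alpha=\bar u_t+\alpha v$ for $\alpha\in[0,1]$. The density $p_\alpha$ of $y_\alpha$ is a finite Gaussian mixture, and
$$\frac{\mathrm d}{\mathrm d\alpha}\mathsf h(y_\alpha)=-\mathsf E[v^\top\nabla\log p_\alpha(y_\alpha)]=\frac1\varsigma\mathsf E\big[v^\top\mathsf E[\zeta\mid y_\alpha]\big].$$
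By Jensen's inequality and $\|v\|\le2$, this is at most
$$\frac{\sqrt{d\ell}}\varsigma\,\mathsf E\|v\|+\frac2\varsigma\,\mathsf E\big(\|\zeta\|-\sqrt{d\ell}\big)_+=\frac{d\sqrt{2\ell}}\rho\,\mathsf E\|v\|+\iota.$$
Integrating over $\alpha$ and summing over $t$ proves (6).

**Step 3: the one-period target.** Fix a period and a history, and drop the index $t$. We will construct a price distribution whose posterior expected regret is at most
$$C\delta^s+C\ell^8\,dk\,\delta^{-s}\,\mathcal I.\tag{7}$$
Together with (6), this gives total regret at most $C\delta^s(T+\ell^9N(\delta))$, which proves the theorem.

The seller will choose an index $j$ with probability $p_j$ and draw $X_j=\mu_j+\Sigma_j^{1/2}Z$. It posts $X_j$, or $\mu_j$ on the negligible event that $X_j\notin\mathcal K$. Define
$$b_j^2=\mathsf E\big(\mathsf E[f(X_j)\mid u',u'',Z]-\mathsf E[f(X_j)\mid Z]\big)^2,\qquad b^2=\sum_jp_jb_j^2.$$
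Pinsker's inequality gives $b^2\le2\ell^2\mathcal I+\iota$. For any function $q(u',u'',Z)$ with $\mathsf E[q\mid Z]=0$, Cauchy–Schwarz gives
$$|\mathsf E[f(X_j)q]|\le b_j\|q\|_{L^2}.\tag{8}$$

**Step 4: the case $k<d$.** Use one Gaussian, with $\mu=\mathsf Eu$ and $\Sigma=\sigma^2\mathbf I$, where $\sigma^2=\delta^2/(d\ell^2)$. Let $v^2=\mathsf E\|u-\mu\|^2\le1$ and $q=Z^\top(u'-\mu)/\sigma$. Then $\mathsf E[g^\top w]=\mathsf E[f(X)q]$. By Lemma 1(a), Lemma 1(c) and (8), the regret is at most
$$C\delta^s+\frac b\sigma\sqrt{v^2+\rho^2}-\frac{v^2}{2\kappa}.$$
If $k=\delta^{-2}$, the middle term is at most $b\ell\sqrt{2dk}\le\delta^s+dk\ell^2b^2\delta^{-s}$. If $k=\kappa$, then $s=2$ and $\rho^2=\kappa\delta^2$, and the middle term is at most
$$\frac{v^2+\rho^2}{2\kappa}+\frac{\kappa b^2}{2\sigma^2}.$$
Both cases give (7).

**Step 5: the case $k=d$.** Here $\rho/\sqrt d=\delta$ and $d\delta^2\le1$. We first split the posterior into pieces without outliers.

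Let $\mathcal A$ be an event determined by $u'$, with $\mathsf P(\mathcal A)>1/T$. For $\mu\in\Theta$ and $M\succ0$, put
$$D_{\mu,M}=\mathsf E\big[\|u-\mu\|_M^2\mid u'\big],$$
$$G(\mu,M)=\mathsf E[\min\{D_{\mu,M},d\ell\}\mid\mathcal A]+\delta^2\operatorname{tr}M-\log\det M.$$
The function $G$ is continuous and has compact sublevel sets. Take a minimizer $(\mu,M)$ and set $\mathcal A'=\mathcal A\cap\{D_{\mu,M}<d\ell\}$.

We have $G(0,\mathbf I)\le2$, and the last two terms of $G$ sum to at least $-d\log T$. Hence $\nu=\mathsf P(\mathcal A'\mid\mathcal A)\ge1/2$.

Now hold $\mathcal A'$ fixed. Replace the minimum inside $G$ by its first argument on $\mathcal A'$ and by its second argument elsewhere. The new function majorizes $G$ and agrees with it at the minimizer. It is therefore minimized at the same point, which forces
$$\mu=\mathsf E[u\mid\mathcal A'],\qquad M^{-1}=\nu\operatorname{Cov}(u\mid\mathcal A')+\delta^2\mathbf I.\tag{9}$$

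Starting from the whole space, remove $\mathcal A'$ repeatedly until the remaining probability is at most $1/T$. This produces at most $\ell$ disjoint events $\mathcal A_j$, with probabilities $p_j\ge1/(2T)$ and parameters $(\mu_j,M_j)$. The seller uses these $p_j$ and $\mu_j$, with $\Sigma_j=M_j^{-1}/(d\ell^4)$. With the remaining probability it posts $0$. Lemma 1 applies to each piece with $\sigma^2=\delta^2/(d\ell^4)$.

Fix $j$. Let $w=\Sigma_j^{-1/2}(u-\mu_j)$ and $w''=\Sigma_j^{-1/2}(u''-\mu_j)$. Let $\Gamma$ and $\Gamma''$ be their second-moment matrices given $\mathcal A_j$. By (9), both vectors have conditional mean zero, and
$$\Gamma\succeq d\ell^4(\mathbf I-\sigma^2\Sigma_j^{-1}).\tag{10}$$
Since $M_j\preceq\delta^{-2}\mathbf I$, on $\mathcal A_j$ we have
$$\|u-\mu_j\|_{M_j}\le\|\mathsf E[u\mid u']-\mu_j\|_{M_j}+\|u-\mathsf E[u\mid u']\|_{M_j}\le\sqrt{d\ell}+\|\zeta'-\mathsf E[\zeta'\mid u']\|.$$
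The last norm has $L^\ell$ norm at most $2\sqrt{d\ell}$. Conditioning on $\mathcal A_j$ multiplies this by at most $(2T)^{1/\ell}\le2$. Thus $\|w\|$ and $\|w''\|$ have conditional $L^\ell$ norms at most $6d\ell^{5/2}$.

Take $\lambda=2/(d\ell^4)$. By Markov's inequality, $\lambda\ell\|w\|\le1$ fails with negligible conditional probability. All terms in Lemma 1(b) are polynomially bounded, so that event contributes a negligible amount. Moreover, (10) and Lemma 1(c) give $\lambda\operatorname{tr}(H\Gamma)\ge2\operatorname{tr}H-C\delta^s$. Lemma 1(b) now yields
$$\mathsf E[f(X_j)-f(u)\mid\mathcal A_j]\le C\delta^s-\mathsf E\big[g^\top w+\lambda\operatorname{tr}\big(H(ww^\top-\Gamma)\big)\mid\mathcal A_j\big].$$
Because $\zeta''$ is independent of $(f,u,u')$, the last expectation equals $\mathsf E[f(X_j)q_j\mid\mathcal A_j]$, where
$$q_j=Z^\top w''+\lambda\operatorname{tr}\big((ZZ^\top-\mathbf I)(w''w''^\top-\Gamma'')\big).$$
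We have $\mathsf E[q_j\mid\mathcal A_j,Z]=0$ and
$$\mathsf E[q_j^2\mid\mathcal A_j]\le\mathsf E\big[\|w''\|^2+2\lambda^2\|w''\|^4\mid\mathcal A_j\big]\le Cd^2\ell^5.$$

Set $\bar q_j=\mathbf 1_{\mathcal A_j}(1+q_j)-p_j$. Then $\mathsf E[\bar q_j\mid Z]=0$ and $\|\bar q_j\|_{L^2}^2\le Cp_jd^2\ell^5$. Up to $2/T\le2\delta^s$, the regret equals
$$\sum_j\big(p_j\mathsf Ef(X_j)-\mathsf E[\mathbf 1_{\mathcal A_j}f(u)]\big)\le C\delta^s-\sum_j\mathsf E[f(X_j)\bar q_j]\le C\delta^s+Cd\ell^3b.$$
The last step uses (8) and $\sum_j\sqrt{p_j}\,b_j\le\sqrt\ell\,b$. Finally, $d\ell^3b\le\delta^s+d^2\ell^6b^2\delta^{-s}$, which gives (7). ∎

## EC.4 Technical Supplements for Section 6

*Proof of Proposition 1.* The case $n<d^2$ is trivial. Otherwise write $k=k(\delta)$, $R=R(n)=d^2k\delta^{-s}$, $F=\ell^9R$ and $\Sigma_t=P_t^{-1}$. Let $g_t,H_t,w_t,\Delta_t$ be as in Lemma 1. Since $u_t$ minimizes $f_t$, we have $\Delta_t\ge0$.

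In Newton mode, $R=d^{3/2}\sqrt n$ and $\|E_t\|\le\beta d\ell^2\le1/2$. So all $P_t$ are positive definite.

We maintain two invariants:
$$W_t:=\operatorname{tr}(\Sigma_t+\sigma^4P_t)\le4\ell^{-2},\qquad Q_t:=\|u_t-\mu_t\|^2_{A_t}\le F.\tag{11}$$
Initially $W_1\le2\ell^{-2}$ and $Q_1\le2R$.

**Step 1: concentration.** Let $\hat Y_t=f_t(X_t)-\xi_t$. When (11) holds, $\hat Y_t$ has conditional $L^{2\ell}$ norm at most $C\sqrt\ell$. Outside a negligible event, every such step also has $Y_t=\hat Y_t$, $\|Z_t\|^2\le d\ell$ and $Z_t^\top\Sigma_tZ_t\le\ell\operatorname{tr}\Sigma_t$.

Let $q_t$ be a predictable polynomial of degree at most two, set to zero when (11) fails. Suppose $\|q_t(Z)\|_{L^2}\le b_t$ for deterministic $b_t$. Gaussian hypercontractivity gives $\|q_t(Z)\|_{L^{2\ell}}\le2\ell b_t$. For martingale differences $D_t$ and $p\ge2$, Rio (2009) proves
$$\Big\|\sum_tD_t\Big\|_{L^p}^2\le(p-1)\sum_t\|D_t\|_{L^p}^2.$$
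Apply this with $p=\ell$, followed by the inequalities of Doob and Markov. With probability at least $1-e^{-\ell}$,
$$\max_{j\le n}\Big|\sum_{t\le j}\big(\hat Y_tq_t(Z_t)-\mathsf E_t[f_t(X_t)q_t(Z_t)]\big)\Big|\le C\ell^2\Big(\sum_{t\le n}b_t^2\Big)^{1/2}.\tag{12}$$
Here $\mathsf E_t$ conditions on everything before $Z_t$ is drawn. We use (12) for at most three sequences $(q_t)$ and work on the intersection of these events.

Fix $m$ satisfying the variation condition. For the pathwise argument below, put $u_{m+1}=u_m$. Suppose (11) holds for all $t\le j$, where $j\le m$. We prove it for $j+1$.

**Step 2: the covariance.** In isotropic mode, $W_t$ is constant, and Lemma 1(c) gives $\sum_{t\le j}\operatorname{tr}H_t\le CR$.

In Newton mode, direct expansion gives
$$\|E_t\|_F^2\le\frac{2d}{n\ell^4},\qquad\operatorname{tr}(\Sigma_tE_t^2)\le\frac{2\operatorname{tr}\Sigma_t}{n\ell^4}.$$
The function $1/p+\sigma^4p$ is minimized at $p=\sigma^{-2}$, so capping cannot increase $W$. Using $(\mathbf I+E_t)^{-1}\preceq\mathbf I-E_t+2E_t^2$, we get
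$$W_{t+1}\le W_t-\operatorname{tr}\big((\Sigma_t-\sigma^4P_t)E_t\big)+2\operatorname{tr}(\Sigma_tE_t^2).$$
We have $0\preceq\Sigma_t-\sigma^4P_t\preceq\Sigma_t$ and $H_t\succeq0$. So the middle term, written with $\hat Y_t$, has nonpositive conditional mean. Apply (12) with $b_t=C\beta\ell^{-2}$ to obtain
$$W_{j+1}\le2\ell^{-2}+C\ell^{-4}\le4\ell^{-2}.$$

Next let $U_t=\log\det P_t-\sigma^2\operatorname{tr}P_t$. The function $\log p-\sigma^2p$ is maximized at $p=\sigma^{-2}$. Thus capping cannot decrease $U$, and $U_{j+1}-U_1\le d\log\delta^{-2}\le d\ell$. Also,
$$U_{t+1}-U_t\ge\operatorname{tr}\big((\mathbf I-\sigma^2P_t)E_t\big)-\|E_t\|_F^2.$$
Apply (12) with $b_t=\beta\sqrt{2d}$. This gives $\beta\sum_{t\le j}\operatorname{tr}((\mathbf I-\sigma^2P_t)H_t)\le2d\ell$. By Lemma 1(c),
$$\sum_{t\le j}\operatorname{tr}H_t\le2d\ell/\beta+Cn\delta^s\le C\ell^5R.\tag{13}$$

**Step 3: the mean.** The point $\mu_{t+1}$ is the projection of $\mu_t-Y_tA_{t+1}^{-1}P_t^{1/2}Z_t$ onto $\Theta$ in the $A_{t+1}$-norm. Put $Q_{t+1}^-=\|u_t-\mu_{t+1}\|^2_{A_{t+1}}$. Then
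$$Q_{t+1}^--Q_t\le(u_t-\mu_t)^\top(A_{t+1}-A_t)(u_t-\mu_t)+2Y_tZ_t^\top w_t+Y_t^2\|P_t^{1/2}Z_t\|^2_{A_{t+1}^{-1}}.\tag{14}$$
We show that in both modes
$$\sum_{t\le j}\big(Q_{t+1}^--Q_t+2\Delta_t\big)\le C\ell^8R.\tag{15}$$

*Isotropic mode.* Let $a_t=R+t/\kappa$. Since $k=\min\{\kappa,\delta^{-2}\}$,
$$\sum_{t\le n}\frac d{\sigma^2a_t}\le\frac{d^2\ell^2}{\delta^2}\min\{\delta^{-s},\kappa\ell\}\le\ell^3R.$$
The last terms of (14) therefore sum to at most $\ell^6R$. Take $q_t(Z)=2Z^\top w_t$. Since $\|w_t\|^2\le F/(\sigma^2a_t)$, the deviation in (12) is at most $C\ell^8R$. Lemma 1(a) gives
$$\|u_t-\mu_t\|^2/\kappa+2g_t^\top w_t\le-2\Delta_t+2\operatorname{tr}H_t+\iota.$$
This proves (15).

*Newton mode.* We have $\Sigma_{t+1}\preceq\tilde P_t^{-1}+\sigma^2\mathbf I\preceq3\Sigma_t$. The last terms of (14) thus sum to at most $3\eta nd\ell^3=3\ell^6R$. Since $P_{t+1}\preceq\tilde P_t$, the first two terms are at most $Y_tq_t(Z_t)$, where
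$$q_t(Z)=2Z^\top w_t+\frac\beta\eta\big((Z^\top w_t)^2-\|w_t\|^2\big).$$
Here $\|w_t\|\le\sqrt{\eta F}=d\ell^6$ and $\beta/\eta=1/(d\ell^7)$. Lemma 1(b) applies with $\lambda=\beta/(2\eta)$ and gives
$$\mathsf E_t[f_t(X_t)q_t(Z_t)]\le-2\Delta_t+4\operatorname{tr}H_t+\iota.$$
Moreover $\|q_t(Z)\|_{L^2}\le3d\ell^6$, so the deviation in (12) is at most $C\ell^8R$. Together with (13), this proves (15).

**Step 4: the drift.** In both modes, $\|A_t\|\rho_n^2\le3R$ for $t\le n+1$. In isotropic mode this follows from $\rho_n\le1$ and $\rho_n^2/\kappa\le\delta^s$. In Newton mode the cap gives
$$\|A_t\|\rho_n^2\le\frac{d\delta^2}{\sigma^2\eta}=\frac R\ell.$$
Now $Q_{t+1}\le Q_{t+1}^-+2\sqrt{Q_{t+1}}\,\|u_{t+1}-u_t\|_{A_{t+1}}$. Summing and using (15) gives
$$Q_{j+1}+2\sum_{t\le j}\Delta_t\le C\ell^8R+2\sqrt{3R\max\{F,Q_{j+1}\}}.$$
For large $C_0$, the right side is strictly less than $\max\{F,Q_{j+1}\}$. Since $\Delta_t\ge0$, we obtain $Q_{j+1}\le F$ and $2\sum_{t\le j}\Delta_t\le F$. This closes the induction. The proposition follows from $\gamma_t\le\Delta_t+\iota$. ∎

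*Proof of Theorem 3.* Assume $\delta_*<1$, since otherwise the bound is trivial. Fix an admissible path of maximizers. For an interval $J$, let $v(J)$ be the variation of the path within $J$. Call $J$ *calm* if $v(J)\le\rho_{|J|}$. Singletons are calm, and by (3) so are subintervals of calm intervals.

**Step 1: concentration in one episode.** Condition on the history before an episode of nominal length $n$, and use local time. For the analysis, continue the main copy for all $n$ periods regardless of alarms. Repeat the environment of period $T$ if necessary.

Let $\gamma_t\ge0$ be the expected regret of the main copy's current price distribution. Define $\gamma_t^J\ge0$ in the same way for the challenger on $J$, and put $\gamma(J)=\sum_{t\in J}\gamma_t$. The main copy is updated only on label $*$. By Assumption 2, the whole sequence $(\gamma_t)$ is therefore independent of the block selections.

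Let $[1,e^*]$ be the longest prefix of $[1,n]$ with variation at most $\rho_n$. Outside an event of probability at most $T^{-3}$, the following statements hold.

1. We have $\gamma([1,e^*])\le\theta(n)/2$. On every selected calm block $J$, the sum of $\gamma_t^J$ over the active periods is at most $\theta_J/2$.
2. Every score stays within $\theta_J/2$ of the running sum of $\gamma_t-\gamma_t^J$ over its active periods.

For statement 1, apply Proposition 1 to the periods in which the copy takes a step. Passing to a subsequence cannot increase variation. Each period is assigned to the copy with probability $1/L$. For a copy with horizon $n'$, Azuma's inequality then bounds the sum over all relevant periods by $L\ell^9R(n')+CL\sqrt{n'\ell}\le\theta(n')/2$.

For statement 2, a score increment has conditional mean $\gamma_t-\gamma_t^J$ and is $CL$-sub-Gaussian after centering. The maximal form of Azuma's inequality applies.

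We also use Chernoff's bounds. If $X$ is a sum of independent $[0,1]$-valued variables, then with probability at least $1-2e^{-\ell}$,
$$X<2\mathsf EX+\ell\quad\text{and}\quad\mathsf EX<2X+2\ell.\tag{16}$$
We apply (16), conditionally on $(\gamma_t)$, to at most $n+2$ sums of selection indicators. We assume below that all these bounds hold.

**Step 2: an alarm certifies movement.** A challenger that wins by time $e^*$ has $\gamma(J\cap[1,e^*])\ge\theta_J$, by statement 2. Blocks of one level are disjoint. The selection probabilities of all blocks with this property therefore sum to at most
$$L\,\gamma([1,e^*])/\theta(n)\le\ell/2.$$
By (16), fewer than $2\ell$ of them are selected. Thus an alarm at time $e$ implies $v([1,e])>\rho_n$.

**Step 3: the regret of an episode.** Let $e$ be the last period of the episode. Call a block *heavy* if it is calm and $\gamma(J)\ge3\theta_J$. No singleton is heavy.

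Consider a selected heavy block inside $[1,e-1]$. By statements 1 and 2, its score never falls below $-\theta_J$, and it reaches $2\theta_J$ by the end of the block. So its challenger wins. There are fewer than $3\ell$ such blocks, because no alarm occurred before $e$. Applying (16) to the heavy blocks in each prefix gives
$$\sum_{\text{heavy }J\subseteq[1,e-1]}\theta_J\le8\ell\,\theta(n).$$

Every calm block $J$ satisfies
$$\gamma(J)\le3\theta_J+6\sum_{\text{heavy }J'\subseteq J}\theta_{J'}.$$
This is immediate if $J$ is not heavy. If $J$ is heavy, apply the inequality inductively to its two halves. Their leading terms sum to at most $6\theta_J$.

Let $\mathcal P$ be the partition of $[1,e-1]$ into the maximal calm blocks that it contains. We conclude that
$$\gamma([1,e])\le2+3\sum_{J\in\mathcal P}\theta_J+48\ell\,\theta(n).$$

The seller's conditional expected regret in period $t$ is $\gamma_t+L^{-1}\sum_{J\text{ active}}(\gamma_t^J-\gamma_t)$. A challenger's score exceeds $-2\theta_J$ before its last active period. By statement 2, its total of $\gamma_t^J-\gamma_t$ is at most $3\theta_J$.

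By (3), the sum of $\theta_J/\theta(n)$ over selected blocks has mean
$$\sum_{j:\,2^j\le n}\frac n{2^j}\cdot\frac{R(2^j)^2}{R(n)^2}\le L.$$
By (16), this sum is less than $3\ell$. The conditional expected regrets of the episode therefore sum to at most
$$C\ell\,\theta(n)+3\sum_{J\in\mathcal P}\theta_J.\tag{17}$$

**Step 4: summing over episodes.** Let $\tau=\tau(\delta_*)$ and $\rho=\rho(\delta_*)$. Since $N(\delta_*)=T$,
$$S:=T/\tau+V_T/\rho\quad\text{satisfies}\quad1\le S\le2T/\tau.$$
Any family of disjoint non-calm intervals has at most $S$ members. Indeed, at most $T/\tau$ of them are longer than $\tau$, and each of the others has variation above $\rho$.

Call the stretch from one restart to the next an *epoch*. An epoch has at most $L$ episodes. It is at least as long as the nominal length of its last episode. By Step 2 and (3), every epoch that ends in an alarm is non-calm. Hence there are at most $2LS$ episodes, and their nominal lengths sum to at most $2T$.

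Each partition $\mathcal P$ is obtained from at most $L$ blocks by repeatedly splitting non-calm blocks. At each level, the blocks split in all episodes are disjoint, so there are at most $S$ of them. The partitions thus contain at most $3L^2S$ blocks in total, with total length at most $T$.

By (3), $\theta(n')\le\theta(\tau)(1+n'/\tau)$ for all $n'\ge1$. Summing (17) gives the bound
$$C\ell^2\,\theta(\tau)\,S\le C\ell^{13}\,T\delta_*^s\le C\ell^{13}\Psi.$$
There are at most $T$ episodes, so the exceptional events add only $O(1)$ to the expected regret. ∎
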